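# Exact Submodular Multi-Label Learning Can Beat Every Efficient Learner if One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how much accuracy is lost when the submodular multi-label classifier of Petterson and Caetano is trained approximately. We show that nearly all of it can be lost, whatever approximation is used. Assuming one-way functions, we construct efficiently samplable distributions on which the exact minimiser of their convex objective has test $F$-score $1-o(1)$, while every polynomial-time learner, using any model, has test $F$-score $o(1)$. The minimiser needs only polynomially many examples, and its regularisation constant may lie anywhere in a polynomial range. If pseudorandom functions of logarithmic depth exist, it is enough to minimise to inverse-polynomial accuracy. We also show that one-way functions are necessary for such a separation. Under the same assumption we locate the limit of efficient learning: a perceptron's loss is essentially bounded by the optimal *value* of the objective, and no efficient learner improves on this bound in general, even when the loss of the *minimiser* is close to zero.

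## 1 Introduction

Multi-label classifiers are often judged by the $F$-score, and often benefit from modelling the co-occurrence of labels. Petterson and Caetano [1] address both points with a structured support vector machine [2] whose pairwise interactions are non-negative. Their model predicts exactly by graph-cuts. Its training objective is convex, but evaluating it requires a difficult combinatorial search. They therefore generate constraints approximately, prove that the constraints found are partially optimal, and observe that they are usually exactly optimal.

One may hope to improve this in two ways. The first is to generate better constraints, until the classifier is provably about as accurate as the exactly trained one. The second is to reach the same accuracy by another route, such as a different surrogate or a larger model. Hardness of constraint generation would not exclude either hope, because a learner does not have to evaluate the objective in order to predict well.

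In this paper we exclude both, assuming one-way functions. We give distributions on which exact training yields an almost perfect classifier and every efficient learner is almost useless. The main technical step is to show that the convex estimator of [1] can be programmed by its data. On a suitable random sample it solves a satisfiability problem, stores the solution in its unary weights, and turns its pairwise weights into a circuit that uses the solution at test time. The distributions are artificial. They limit what can be guaranteed in general and do not contradict the experiments of [1].

**Related Work.** Training is efficient if the $F$-score is replaced by the Hamming loss [3], or if the pairwise terms are removed [4]. Constraint generation for $F$-type losses is also tractable on graphs of bounded treewidth [5]. Kulesza and Pereira [6] show that approximate inference can make particular learning algorithms fail, and [7, 8] study when particular approximations work. Those results do not constrain arbitrary learners.

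The closest lower bounds are those of Sontag et al. [9] and Meshi et al. [10]. They prove NP-hardness of training when prediction is itself hard, and when a tree structure must be selected, respectively. We borrow their device of adding examples that force the values of parameters. In our setting prediction is easy, training is convex, and the conclusion concerns test accuracy.

Several other ingredients are classical. Pseudorandom functions are hard to learn [11, 12], minimum cuts can evaluate circuits [13], and rare examples carrying a secret can separate efficient from inefficient learning [14]. These ideas would show that a good parameter vector exists and is hard to find. What has to be proved here is that one specific convex program finds it. Intractable convex estimators are believed to save a polynomial factor in sample size in problems such as tensor completion [15]. Our gap persists for every polynomial sample size. The two positive results that complement our lower bound adapt known arguments, from [16, 17] and [18, 19, 20] respectively.

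## 2 The Model

### 2.1 Loss, Scores and Estimator

There are $V$ labels. An example is a pair $(x,t)$, where $x$ is a feature vector and $t$ is a non-empty set of labels. The loss of predicting the set $y$ is one minus the $F$-score,
$$\Delta(y,t)=1-\frac{2|y\cap t|}{|y|+|t|}.$$
Given $N$ training examples, let $C_{ij}$ be the fraction of them whose label set contains both $i$ and $j$. The parameter $\theta=(\theta^1,\theta^2)$ is *feasible* if $\theta^2\ge0$. It defines the score
$$s_\theta(x,y)=\sum_{i\in y}\langle\theta^1_i,x\rangle+\sum_{\{i,j\}\subseteq y}A_{ij},\qquad A_{ij}=C_{ij}\theta^2_{ij}.$$
We call $\langle\theta_i^1,x\rangle$ a *unary score* and $A_{ij}$ a *coupling*. The prediction is a set of maximum score. The estimator of [1] is the unique feasible minimiser $\theta^*$ of
$$J(\theta)=\frac1N\sum_{(x,t)}H_\theta(x,t)+\frac\lambda2\|\theta\|^2, \tag{1}$$
where
$$H_\theta(x,t)=\max_y\,\big[\Delta(y,t)+s_\theta(x,y)-s_\theta(x,t)\big]. \tag{2}$$
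We write $J^*=J(\theta^*)$, so that $J^*\le J(0)=1$. Constraint generation is the task of finding a maximiser in (2). About Algorithm 2 of [1] we need only that it returns a maximiser of
$$s_\theta(x,y)-\frac{2|y\cap t|}{k'+|t|} \tag{3}$$
for some $k'\in\{0,\dots,V\}$.

### 2.2 Distributions and Learners

The *risk* of a classifier is its expected loss on a fresh example. A *samplable family* draws a hidden seed in time polynomial in $n$. Given the seed, it produces independent examples with rational features, each in polynomial time. We ignore the exponentially small errors caused by realising rational probabilities with fair coins.

An *efficient learner* is a randomised polynomial-time algorithm that receives $1^n$, polynomially many examples and a test input, and outputs a set of labels. It need not use the model above. Its risk is averaged over the seed, the examples and its own coins. Cryptographic security is against randomised polynomial-time algorithms.

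## 3 Limits of Efficient Learning

**The Separation.** Our main result is the following.

**Theorem 1** *Suppose that one-way functions exist. Fix a rational $h\in(0,1]$ and an integer $c\ge3$. There is a samplable family with $V=\mathrm{poly}(n)$ labels, $V+1$ features and $\|x\|^2\le V$ that has the following properties for all large $n$.*

*(a) If $N\ge V^{c+5}$, then with probability at least $1-2^{1-n}$ the following holds for every $\lambda\in[V^{-c},V^{-3}]$: the risk of $\theta^*$ is at most $3/n$, and $J^*\le h+5/n$.*

*(b) Every efficient learner has risk at least $h-6/n$, once $n$ is large enough for that learner.*

*(c) On the event in (a), Algorithm 2 of [1], run at $\theta^*$, returns an exact maximiser of (2) on all but a fraction $2V^{-5}$ of the training examples.*

*(d) If there are pseudorandom functions computable by circuits of depth $O(\log n)$ and fan-in two, then the family can be chosen so that the risk bound in (a) holds for every feasible $\theta$ with $J(\theta)\le J^*+\eta$, for some $\eta=1/\mathrm{poly}(n)$.*

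The proof is in Appendix B. For $h=1$ the theorem gives $F$-score at least $1-3/n$ for exact training and at most $6/n$ for every efficient learner. Part (c) shows that the gap survives when approximate constraint generation is almost always exact at the optimum. The functions needed in (d) exist under the decisional Diffie–Hellman assumption [21].

**What Remains Achievable.** The usual justification for (1) is that $J^*$ bounds the training loss of $\theta^*$. A guarantee of this strength is available without any constraint generation.

**Proposition 2** *For any distribution with $\|x\|\le r$ and any $\lambda>0$, a perceptron that makes one graph-cut call per training example has risk at most*
$$\mathbb E J^*+\frac{Vr^2+V^2}{2\lambda N}.$$

This is the analysis of [16, 17], and we include it in Appendix C. On the family of Theorem 1, with polynomial $N\ge V^{c+5}$, the last term is at most $V^{-3}$. So both $\mathbb EJ^*$ and the best efficient risk equal $h\pm O(1/n)$, while $\theta^*$ has risk $O(1/n)$. Assuming one-way functions, the optimal value is therefore the best general guarantee, at every level $h$.

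**The Assumption.** Theorem 1 cannot be proved from a weaker hypothesis.

**Proposition 3** *Suppose that one-way functions do not exist. Fix a samplable family and polynomials $N(n)$ and $p(n)$. There is an efficient learner whose risk, for infinitely many $n$, is within $1/p(n)$ of the smallest risk of any learner with $N(n)$ examples, efficient or not.*

The proof is in Appendix C. For the optimisation problem alone, our construction gives hardness under a worst-case assumption.

**Corollary 4** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm finds a feasible $\theta$ with $J(\theta)\le J^*+\eta$ in time polynomial in the input size, $1/\lambda$ and $1/\eta$.*

## 4 The Construction

The construction takes as input

- a CNF formula $\Phi$, with at least two of its variables designated as the *key* $\kappa$;
- a circuit $f(\kappa,z)$ with values in $\{1,\dots,Q\}$;
- numbers $h\in[0,1]$, $c\ge3$ and $\varepsilon\le1/10$, with $c$ and $1/\varepsilon$ integers.

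There will be four kinds of example. *Calibration* and *tie* examples fix all parameters except the weights $w$ of one feature. Rare *puzzle* examples use the concavity of $\Delta$ to make the most violated constraint a solution of $\Phi$, and the optimality conditions copy its key into $w$. On *cipher* examples the classifier reads $w$ and evaluates $f$.

Cipher examples may be the large majority, so they could pull the couplings away from their intended values. We prevent this by using many copies of the labels. A cipher example acts on one copy, whereas a tie example acts on all of them.

**Labels.** Append to $\Phi$ the clause $(\kappa_r\vee\neg\kappa_r)$ for each key variable, and let $k$ be the resulting number of clauses. Form Karp's graph [22]. It has a vertex for each occurrence of a literal, and joins occurrences that lie in different clauses and are not complementary. It has a $k$-clique if $\Phi$ is satisfiable. Every $k$-clique picks one literal from each clause, and these literals extend to a satisfying assignment. Put $m=k+\binom k2$.

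Using De Morgan's laws, write $f$ as a monotone circuit in the literals of $\kappa$ and $z$. Its gates are AND and OR gates with two distinct inputs. It has $Q$ outputs, and the $q$th is true exactly when $f(\kappa,z)=q$. Let $M$ be its number of nodes divided by $\varepsilon$. Attach to the $q$th output a set $O_q$ of $M$ new identity gates. Let $d$ be the depth of the result.

A *block* has one label for each vertex, each edge, each literal of $z$ and each gate, together with an *anchor* $o$. We add idle labels as needed, so that its size $W$ is at least $\max(10,m+3)$. The vertex labels of the appended clauses are called *key labels*, and they also serve as inputs of the circuit. The key label of a literal *stands for the negation of that literal*.

We take $L=100W^2/\varepsilon$ blocks, so $V=LW\ge10^6$. A superscript $l$ denotes the copy in block $l$.

**Target Parameters.** Starting from the outputs, give each gate the weight
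$$\omega_g=2+2\sum_{g\to g'}\omega_{g'},$$
where the sum is over the gates fed by $g$. Put $B=2\sum_g\omega_g$. Each directed path of length $j$ from $g$ contributes $2^{j+1}$ to $\omega_g$, and at most $2^j$ such paths end at any gate. Hence $4\le B\le6W4^d$. Define
$$\lambda_0=V^{-c},\quad \rho=\frac{\lambda_0}{V^2},\quad \gamma=\frac\rho V,\quad \tau=\frac{\rho\gamma\lambda_0}{16LB},\quad \delta=\frac{2\tau^2}{\lambda_0},\quad \sigma=B\delta=\frac{\tau\rho\gamma}{8L}.$$
In particular $4\delta\le\sigma\le\tau\le\gamma\le\rho\le V^{-5}$.

The target couplings $A^\circ$ are the same in every block. An edge label has coupling $2\gamma$ with each of its endpoints. A gate $g$ has coupling $\delta\omega_g$ with each of its inputs, and we call these couplings *wires*. All other couplings, including those between blocks, are zero. The total weights satisfy
$$\text{wires in a block}\le\sigma,\qquad \text{couplings in a block}\le5W\gamma\le\rho/2,\qquad \text{all couplings}\le5\rho. \tag{4}$$

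An input is $x=(\bar x,x_0)\in\mathbb R^V\times\mathbb R$. Correspondingly we write $\theta^1=(\Theta,w)$, so that the vector of unary scores is $\Theta\bar x+x_0w$. Viewing $A^\circ$ as a symmetric matrix with zero diagonal, let
$$\Theta^\circ=\tfrac43I-\tfrac13\mathbf 1\mathbf 1^T-A^\circ.$$
Thus $\Theta^\circ_{ii}=1$ and $\Theta^\circ_{ji}=-\frac13-A^\circ_{ij}$ for $j\ne i$. The first two terms have eigenvalues $4/3$ and $(4-V)/3$, and $A^\circ$ has operator norm at most $\rho$. So all singular values of $\Theta^\circ$ are at least $1$. We write
$$x[u,a]=\big((\Theta^\circ)^{-1}u,\;a\big).$$
When $\Theta=\Theta^\circ$, this input has unary scores $u+aw$.

**Examples.** Put $\Lambda(b)=b/(b+2)$, which is the loss of adding $b$ wrong labels to a correct singleton. Let $\mu=(\Lambda(m+1)-\Lambda(m-1))/2\le1/10$. The distribution $\mathcal D$ is the following mixture.

1. *Tie, with probability $\varepsilon$.* Choose a uniform pair $\{i,j\}$ of the $W$ labels of a block. Choose $S\subseteq\{1,\dots,L\}$ by including each element independently with probability $1/3$, conditioned on $S\neq\emptyset$. Set $t=T_S:=\{i^l,j^l:l\in S\}$ and $x=x[u,0]$. Here $u=-A^\circ_{ij}/2$ on all copies of $i$ and $j$, and $u=-\rho$ elsewhere.

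2. *Puzzle, with probability $\rho$.* Choose a uniform block $l$. Set $t=\{o^l\}$ and $x=x[u,\gamma]$. Here $u$ equals $2$ on $o^l$, $-\mu$ on the vertex labels of block $l$, $-\mu-3\gamma$ on its edge labels, and $-\mu-\rho$ elsewhere.

3. *Cipher, with probability $(1-3\varepsilon)h$.* Choose uniform $l$ and $z$. Set $t=O^l_{f(\kappa,z)}$ and $x=x[u,\tau]$. On the circuit of block $l$, the vector $u$ equals
   - $2\sigma$ on every key label;
   - $2\sigma$ on true literals of $z$, and $-2\sigma$ on false ones;
   - $-\frac32\delta\omega_g$ on AND gates, and $-\frac12\delta\omega_g$ on the other gates.

   On all other labels $u=-\rho$.

4. *Calibration, with the remaining probability, which is at least $\varepsilon$.* Choose a uniform label $i$. Set $t=\{i\}$ and $x=(e_i,0)$, where $e_i$ is the $i$th unit vector.

Tie and cipher examples have $\|u\|_\infty\le\rho$, and hence $\|\bar x\|\le V\rho$. All examples have $\|x\|^2\le V$. For fixed $c$, all numbers have bit length polynomial in the sizes of $\Phi$ and $f$ and in $Q$ and $1/\varepsilon$.

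The construction makes sense for any formula and any value of $\kappa$. That value is used only to compute $f(\kappa,z)$ for cipher examples.

**Theorem 5** *Suppose that $\Phi$ is satisfiable and that all its satisfying assignments have key $\kappa$. Draw $N\ge V^{c+5}$ examples from $\mathcal D$, and let $\eta=\lambda_0\delta^2/(100V^2)$. With probability at least $1-e^{-V}$, the following hold for every $\lambda\in[V^{-c},V^{-3}]$.*

*(i) Every feasible $\theta$ with $J(\theta)\le J^*+\eta$ has risk at most $3\varepsilon$. Moreover, for such $\theta$, a key label $i$ stands for a false literal exactly when $\tau w_i<-2\sigma$.*

*(ii) $J^*\le h+5\varepsilon$.*

*(iii) At $\theta^*$, Algorithm 2 of [1] is exact on all but a fraction $2\rho$ of the training examples.*

The proof is in Appendix A. It identifies $\theta^*$ exactly: sampling noise affects $w$, but $\Theta$ and $A$ equal their targets. For fixed $c$, the quantity $1/\eta$ is polynomial in $V$ and $4^d$.

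## 5 Conclusion

We showed that, if one-way functions exist, no efficient learner can be guaranteed to approach the test $F$-score of exact submodular multi-label training. The assumption is necessary, and the best general efficient guarantee is the optimal value of the objective. Any comparison with the accuracy of the exact minimiser must therefore restrict the data. Our examples use large label sets and features of very different magnitudes. We leave open whether a similar gap exists when every example has a bounded number of labels.

## Appendix A

### Proof of Theorem 5

We first fix $\Theta$ and $A$ at their targets, minimise over $w$ alone, and describe the most violated constraints at the resulting point. We then show that this point is the global minimiser. Finally we compute its predictions. The *frequency* of a kind of example is its count divided by $N$.

**Lemma 6** *With probability at least $1-e^{-V}$, the sample has the following properties.*

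*(S1) Each calibration example has frequency at least $\varepsilon/(2V)$. The tie examples of each pair have frequency at least $\varepsilon/W^2$. The puzzle of each block has frequency in $[\rho/(2L),2\rho/L]$.*

*(S2) The puzzle and cipher examples of each block together have frequency at most $2/L$. The non-calibration examples have frequency at most $h+3\varepsilon$.*

*(S3) Among the tie examples of each pair, and for all $l\ne l'$, the proportions with $l\in S$, with $\{l,l'\}\subseteq S$ and with $\{l,l'\}\cap S=\emptyset$ are within $1/100$ of $1/3$, $1/9$ and $4/9$, respectively.*

**Proof** Every lower bound in (S1) is at most half the corresponding probability. The upper bounds $2\rho/L$ and $2/L$ are at least twice the corresponding probability. All these counts have expectation at least $N\rho/L\ge V^2$, so Chernoff's bounds apply. Non-calibration examples have probability at most $h+2\varepsilon$, and Hoeffding's inequality applies with deviation $\varepsilon\ge1/V$.

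Given (S1), each pair has at least $V^2$ tie examples. Conditioning on $S\ne\emptyset$ changes probabilities by at most $(2/3)^L<1/200$. So (S3) follows from Hoeffding's inequality with deviation $1/200$.

There are at most $4V^2$ conditions, and each fails with probability at most $2\exp(-V^2/10^5)$. Since $V\ge10^6$, a union bound gives the claim. ■

Fix such a sample and any $\lambda\in[\lambda_0,V^{-3}]$. Two labels in the same block have $C_{ij}\ge\varepsilon/(4W^2)\ge1/V$, by (S1) and (S3). We can therefore realise $A^\circ$ by setting $\theta^2_{ij}=A^\circ_{ij}/C_{ij}$ within blocks and $\theta^2_{ij}=0$ between blocks. Fix these values and $\Theta=\Theta^\circ$, and let $w^\circ$ minimise $J$ over $w$. Call the resulting parameter $\theta^\circ$, and its score $s^\circ$.

Only puzzle and cipher examples depend on $w$. Each term $H_\theta(x,t)$ is a finite maximum of affine functions. So optimality of $w^\circ$ gives, for each such example, a probability distribution $\nu_{x,t}$ on the maximisers of (2) at $\theta^\circ$ such that
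$$\lambda w_i^\circ=\frac1N\sum_{(x,t)}x_0\Big([i\in t]-\Pr_{y\sim\nu_{x,t}}[i\in y]\Big)\qquad\text{for all }i. \tag{5}$$
Since $0\le x_0\le\gamma$, it follows that
$$\|w^\circ\|_\infty\le\gamma/\lambda_0=V^{-3},\qquad x_0\|w^\circ\|_1\le\gamma/V^2. \tag{6}$$

**Lemma 7** *The following hold at $\theta^\circ$.*

*(a) On the calibration example of $i$ we have $H=0$. The maximum in (2) is attained by $\emptyset$, by $\{i\}$ and by every $\{i,j\}$.*

*(b) On tie and cipher examples $|s^\circ(x,y)|\le2V\rho$ for all $y$. The maximisers of (2) are the highest-scoring sets disjoint from $t$.*

*(c) On a tie example $H=1$, and $s^\circ(x,T_{S'})=0$ for every $S'$. On a cipher example of block $l$, every maximiser lies inside block $l$.*

*(d) On the puzzle of block $l$, every maximiser consists of $o^l$ and the vertex and edge labels of a $k$-clique in block $l$.*

*(e) On every example $H\le1+4V\rho$.*

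**Proof** (a) We have $s^\circ(x,\{i\})=1$. If $i\notin y$, the bracket in (2) equals $s^\circ(x,y)$, which is at most $|y|(\rho-\frac13)\le0$ and is zero for $y=\emptyset$.

Now let $y=\{i\}\cup y'$ with $i\notin y'$ and $|y'|=b$. The couplings with $i$ cancel against the terms $-A^\circ_{ij}$ in $\Theta^\circ$. So the bracket equals $\Lambda(b)-b/3$ plus the couplings inside $y'$. This is zero for $b\le1$, and at most $b/4-b/3+b\rho<0$ for $b\ge2$.

(b) By (4) and (6), $|s^\circ|\le V\rho+5\rho+\gamma/V^2\le2V\rho$. A set that meets $t$ has loss at most $1-1/V$. Since $2V\rho<1/V$, the empty set beats it in (2). All sets disjoint from $t$ have loss $1$.

(c) Deleting a label with $u=-\rho$ strictly increases the score, by (4) and (6). This proves the claim for cipher examples. On a tie example, once those labels are deleted, a block contributes $-A^\circ_{ij}/2$ if exactly one of $i,j$ is present, and $0$ otherwise. So all scores are at most $0$, every $T_{S'}$ has score $0$, and $H=1$.

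(d) Write
$$s^\circ(x,y)=2[o^l\in y]-\mu\,|y\setminus\{o^l\}|+r(y)+\gamma\sum_{i\in y}w_i^\circ,$$
where $r(y)$ collects the couplings and the penalties $3\gamma$ and $\rho$. The last two terms together have absolute value at most $2V\rho$. A set without $o^l$ has $\Delta+s^\circ\le1+2V\rho$, so it loses to $\{o^l\}$.

A set containing $o^l$ and $b$ other labels has loss $\Lambda(b)$. The increments $\Lambda(b)-\Lambda(b-1)=2/((b+1)(b+2))$ decrease, and $\mu$ is the mean of those at $b=m$ and $b=m+1$. Hence $\Lambda(b)-\mu b$ is largest at $b=m$, where it exceeds every other value by at least
$$\frac2{(m+1)(m+2)(m+3)}\ge\frac2{W^3}>4V\rho.$$
Every maximiser therefore has $b=m$.

Consider any such set $y$. Deleting its labels with penalty $\rho$ can only increase $r$. Apart from the anchor, this leaves $n_v$ vertex labels and $n_e$ edge labels of block $l$, with $n_v+n_e\le m$. An edge label contributes $\gamma$ to $r$ if both its endpoints are present, and a negative amount otherwise. At most $\min(n_e,\binom{n_v}2)$ edge labels have both endpoints present.

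Consequently $r(y)\le\gamma(\binom k2-1)$, unless $n_v=k$, $n_e=\binom k2$ and these labels form a $k$-clique. In that case nothing was deleted and $r(y)=\gamma\binom k2$. A $k$-clique exists, and by (6) the term in $w^\circ$ cannot overturn a difference of $\gamma$.

(e) For puzzles, the decomposition in (d) gives $H\le\Lambda(m)-\mu m+4V\rho$. The other cases follow from (a) and (b). ■

The next lemma shows that the examples which fix $\Theta$ and $A$ outweigh all the others.

**Lemma 8** $\theta^*=\theta^\circ$.

**Proof** Let $\theta$ be feasible, and put $D=\Theta-\Theta^\circ$ and $E=A-A^\circ$. Let $\|D\|_1$ be the sum of the absolute values of the entries of $D$. Let $\|E\|_{\rm in}$ be the sum of $|E_{ij}|$ over unordered pairs that lie in a common block. For pairs in different blocks, $E_{ij}\ge0$. We split $J(\theta)-J(\theta^\circ)$ into four parts.

*Calibration examples and the regulariser of $\Theta$.* By Lemma 7(a), on the example of label $i$ the quantity $H_\theta$ is at least each of $0$, $-D_{ii}$ and $D_{ji}+E_{ij}$ for $j\ne i$. Put
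$$\beta_{ii}=\lambda\big(1-\tfrac14\operatorname{sgn}D_{ii}\big),\qquad \beta_{ji}=\lambda\big(\tfrac13+A^\circ_{ij}+\tfrac14\operatorname{sgn}D_{ji}\big)\in[0,\lambda].$$
These numbers are non-negative, and $\sum_j\beta_{ji}\le2\lambda V\le\varepsilon/(2V)$. By (S1), this example contributes at least
$$-\beta_{ii}D_{ii}+\sum_{j\ne i}\beta_{ji}(D_{ji}+E_{ij}).$$
The regulariser of $\Theta$ changes by at least $\lambda\langle\Theta^\circ,D\rangle$. Adding these up, the part is at least
$$\tfrac\lambda4\|D\|_1-2\lambda\|E\|_{\rm in}. \tag{7}$$

*The regulariser of $\theta^2$.* Its terms for pairs in different blocks cannot decrease. For a pair in one block, the change is at least $\lambda A^\circ_{ij}E_{ij}/C_{ij}^2\ge-\lambda\rho V^2|E_{ij}|$. The part is thus at least
$$-\lambda\|E\|_{\rm in}. \tag{8}$$

*Puzzle and cipher examples and the regulariser of $w$.* For each such example,
$$H_\theta-H_{\theta^\circ}\ge\mathbb E_{y\sim\nu_{x,t}}\big[(s_\theta-s^\circ)(x,y)-(s_\theta-s^\circ)(x,t)\big].$$
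The regulariser of $w$ changes by at least $\lambda\langle w^\circ,w-w^\circ\rangle$. By (5), this cancels the terms in $w-w^\circ$ exactly.

The terms in $D$ are at least $-\|\bar x\|_\infty\|D\|_1$ per example. Puzzles have total frequency at most $2\rho$ and $\|\bar x\|_\infty\le V$, while cipher examples have $\|\bar x\|_\infty\le V\rho$.

By Lemma 7(c,d), both $y$ and $t$ lie inside the block of the example. So no pair between blocks occurs, and by (S2) each other $E_{ij}$ has a total coefficient of absolute value at most $2/L$. The part is at least
$$-3V\rho\|D\|_1-\tfrac2L\|E\|_{\rm in}. \tag{9}$$

*Tie examples.* Fix a pair $\{i,j\}$ and put $E_l=E_{i^lj^l}$. For $l\ne l'$, let $E_{ll'}\ge0$ be the sum of the four entries of $E$ between $\{i^l,j^l\}$ and $\{i^{l'},j^{l'}\}$. For any $S'$ disjoint from $S$, use $y=T_{S'}$ in (2). Lemma 7(c) gives
$$H_\theta-H_{\theta^\circ}\ge-V\rho\|D\|_1+\sum_lE_l\big([l\in S']-[l\in S]\big)+\sum_{l<l'}E_{ll'}\big([l,l'\in S']-[l,l'\in S]\big).$$
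Let $P=\{l:E_l>0\}$. Take $S'$ to be the complement of $S$ with weight $2/5$, and $P\setminus S$ with weight $3/5$. Average also over the tie examples of this pair, and let $\hat p_l$ be the proportion of them with $l\in S$. By (S3):

- for $l\in P$, the coefficient of $E_l$ is $1-2\hat p_l\ge1/20$;
- for $l\notin P$, it is $\frac25-\frac75\hat p_l\le-1/20$;
- the coefficient of $E_{ll'}$ is at least $\frac25(\frac49-\frac1{100})-(\frac19+\frac1{100})>0$.

The average is therefore at least $\frac1{20}\sum_l|E_l|-V\rho\|D\|_1$. Each pair has frequency at least $\varepsilon/W^2=100/L$, so the part is at least
$$\tfrac5L\|E\|_{\rm in}-V\rho\|D\|_1. \tag{10}$$

Summing (7)–(10) gives
$$J(\theta)-J(\theta^\circ)\ge\Big(\frac\lambda4-4V\rho\Big)\|D\|_1+\Big(\frac3L-3\lambda\Big)\|E\|_{\rm in}\ge0,$$
because $V\rho=\lambda_0/V\le\lambda/16$ and $\lambda\le1/L$. ■

It remains to check that the minimiser has stored the key and can use it.

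**Lemma 9** *For a cipher input with block $l$ and string $z$, let $y^\circ$ be the set of circuit nodes of block $l$ that are true on $(\kappa,z)$. Then $s^\circ(x,y^\circ)\ge s^\circ(x,y)+\delta/2$ for every $y\ne y^\circ$.*

**Proof** Multiply (5) by $\tau/\lambda$. The cipher examples contribute at most $\tau^2/\lambda\le\delta/2$ in absolute value. By Lemma 7(d), a puzzle contributes only to the vertex and edge labels of $k$-cliques in its own block, and it does so negatively.

A key label standing for a true literal lies in no $k$-clique. A key label standing for a false literal lies in all of them. By (S1), it receives from the puzzles at most $-\tau\gamma\rho/(2L\lambda)\le-4\sigma$. Hence
$$\begin{aligned}\tau w_i^\circ&\le\delta/2&&\text{for every label},\\ |\tau w_i^\circ|&\le\delta/2&&\text{for gates, literals of }z\text{ and key labels standing for true literals},\\ \tau w_i^\circ&\le\delta/2-4\sigma&&\text{for key labels standing for false literals}.\end{aligned} \tag{11}$$

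We show that any $y\ne y^\circ$ can be improved by at least $\delta/2$ by changing one label. This proves the lemma, since $y^\circ$ must then be the unique maximiser of the score.

If $y$ contains a label outside the circuit of block $l$, deleting it gains at least $\rho-\delta/2-\rho/2\ge\delta/2$. So assume that it does not. The only active couplings are then wires, of total weight at most $\sigma$.

By (11), every true input of the circuit has unary score at least $2\sigma-\delta/2$, and every false input has unary score at most $-2\sigma+\delta/2$. Correcting a wrong input therefore gains at least $\sigma-\delta/2\ge\delta/2$.

If all inputs are correct, take the first wrong gate $g$ in a topological order. Its entry of $u$ and its active incoming wires sum to at least $\delta\omega_g/2$ if $g$ is true, and to at most $-\delta\omega_g/2$ if $g$ is false. Its outgoing wires have total weight $\delta(\omega_g/2-1)$, and $|\tau w_g^\circ|\le\delta/2$. So correcting $g$ gains at least $\delta/2$. ■

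**Proof of Theorem 5** (i) By Lemmas 7(a) and 8, on a calibration example $\theta^*$ scores $t$ above every other set $y$ by at least $\Delta(y,t)\ge1/3$. On a cipher example it scores $y^\circ$ above every other set by at least $\delta/2$. The set $y^\circ$ consists of the $M$ labels of $t$ and at most $\varepsilon M$ others, so its loss is at most $\varepsilon$.

Suppose that $J(\theta)\le J^*+\eta$. Strong convexity gives $\|\theta-\theta^*\|\le\sqrt{2\eta/\lambda}\le\delta/(7V)$. On these two kinds of example $\|x\|\le1$. The difference between the scores of two sets is thus linear in $\theta$, with a coefficient vector of norm at most $\sqrt{V+V^2/2}\le V$. It changes by at most $\delta/7$, so $\theta$ makes the same predictions as $\theta^*$. The other examples have probability $\varepsilon+\rho\le2\varepsilon$, so the risk is at most $3\varepsilon$. The statement about key labels follows from (11), $\tau|w_i-w_i^\circ|\le\delta/7$ and $\delta\le\sigma/4$.

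(ii) By Lemma 7(a,e) and (S2), the average of $H$ at $\theta^*$ is at most $h+3\varepsilon+4V\rho\le h+4\varepsilon$. All entries of $\theta^*$ have absolute value at most $1$, and there are at most $2V^2$ of them. The regulariser is thus at most $\lambda V^2\le\varepsilon$.

(iii) Consider any maximiser of (3). On a calibration example, deleting a label $j\ne i$ strictly increases (3). So the maximiser is $\emptyset$ or $\{i\}$, and both maximise (2).

On a tie or cipher example, a set that meets $t$ pays at least $1/V>2V\rho$ in (3), and loses to $\emptyset$. So the maximiser is a highest-scoring set disjoint from $t$, and it maximises (2) by Lemma 7(b). Only puzzles remain, and their frequency is at most $2\rho$. ■

## Appendix B

### Proof of Theorem 1

We use two consequences of the existence of one-way functions. There is a polynomial-time generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ whose output on a uniform seed is computationally indistinguishable from uniform [23]. There is also a polynomial-time keyed function $f(\kappa,\cdot)$ on $\{0,1\}^n$ which, for a random key, is computationally indistinguishable from a random function under oracle access [12]. We truncate its output so that it takes $Q$ values, where $Q$ is the least power of two with $Q\ge n$.

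The seed of our family consists of a key $\kappa$, a uniform $R\in\{0,1\}^{3n}$, and a uniform $\zeta_r\in\{0,1\}^n$ for each key bit. Form Naor's commitments [24],
$$\chi_r=G(\zeta_r)\oplus\kappa_rR.$$
By the Cook–Levin reduction, build from $(R,\chi)$ a CNF formula $\Phi$ expressing these equations in the unknowns $\kappa$ and $\zeta$. Apply Section 4 with $\varepsilon=1/n$, padding the blocks so that $W$ depends only on $n$. This defines a samplable family.

**Parts (a), (c) and (d).** The formula is satisfiable. If two satisfying assignments have different keys, then $R=G(\zeta)\oplus G(\zeta')$ for some $\zeta,\zeta'$. This has probability at most $2^{2n}/2^{3n}=2^{-n}$. Otherwise Theorem 5 applies, and fails with probability at most $e^{-V}\le2^{-n}$. This proves (a) and (c).

If $f$ has depth $O(\log n)$, then $d=O(\log n)$ as well. So $B$ and $1/\eta$ are polynomial in $n$, which proves (d).

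**Part (b).** Fix an efficient learner. The experiment that samples the data, runs the learner and evaluates its loss takes polynomial time given $(\kappa,R,\chi)$.

Replace the strings $G(\zeta_r)$ by uniform strings, one at a time. This changes the expected loss negligibly, since otherwise we could distinguish the output of $G$ from uniform. Afterwards $\chi$ is uniform and independent of $\kappa$. The formula may now be unsatisfiable, but the experiment is still defined, and it uses $\kappa$ only through evaluations of $f(\kappa,\cdot)$. We can therefore replace this function by a uniformly random one, with a further negligible change.

In the final experiment, suppose that the test example is a cipher example of block $l$. Except with probability at most $N2^{-n}$, its string $z$ did not occur in training. In that case its class is uniform and independent of the learner's output $y$. The sets $O^l_q$ are disjoint, so the expected $F$-score is
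$$\frac1Q\sum_{q=1}^Q\frac{2|y\cap O_q^l|}{|y|+M}\le\frac2Q\le\frac2n.$$
The risk in the original experiment is therefore at least $(1-3/n)\,h\,(1-2/n)$ minus a negligible term. For large $n$ this is at least $h-6/n$. ■

### Proof of Corollary 4

Valiant and Vazirani [25] proved that $\mathrm{NP}=\mathrm{RP}$ if a randomised polynomial-time algorithm finds the solution of every CNF formula with exactly one satisfying assignment.

Given such a formula, designate all its variables as the key. Let $f$ be determined by one bit of $z$, so that $d=O(1)$. Take $h=0$, $\varepsilon=1/10$, $c=3$ and $\lambda=V^{-3}$. There are no cipher examples, so we can draw $V^8$ examples without knowing the key. The accuracy $\eta$ of Theorem 5 is inverse-polynomial. By part (i) of that theorem, with high probability any $\eta$-accurate solution reveals the satisfying assignment. ■

## Appendix C

### Proof of Proposition 2

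Let $\psi(x,y)$ consist of the vectors $[i\in y]x$ and the indicators $[i,j\in y]$. Then $s_\theta(x,y)=\langle v,\psi(x,y)\rangle$ for $v=(\theta^1,A)$.

Start from $v_1=0$. On the $j$th example $(x_j,t_j)$, compute the prediction $y_j$ of $v_j$ by graph-cuts, and put $g_j=\psi(x_j,t_j)-\psi(x_j,y_j)$. Obtain $v_{j+1}$ from $v_j+g_j$ by setting negative couplings to zero.

We have $\langle v_j,g_j\rangle\le0$ and $\|g_j\|^2\le K^2:=Vr^2+V^2$. Hence $\|v_{N+1}\|\le K\sqrt N$.

Let $v^*$ correspond to $\theta^*$. Since $C_{ij}\le1$, we have $\|v^*\|\le\|\theta^*\|$. The couplings of $v^*$ are non-negative, so the truncation cannot decrease the inner product with $v^*$. By (2),
$$\langle v^*,v_{j+1}-v_j\rangle\ge\langle v^*,g_j\rangle\ge\Delta(y_j,t_j)-H_{\theta^*}(x_j,t_j).$$
Summing over $j$ gives
$$\frac1N\sum_j\Delta(y_j,t_j)\le\frac1N\sum_jH_{\theta^*}(x_j,t_j)+\frac{K\|\theta^*\|}{\sqrt N}\le J^*+\frac{K^2}{2\lambda N}.$$
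The learner outputs $v_j$ for a uniform $j\le N$. Since $v_j$ is independent of the $j$th example, its risk is the expectation of the left-hand side. ■

### Proof of Proposition 3

We use the following theorem of Impagliazzo and Luby [18]. Suppose that one-way functions do not exist. Let $g_n$ be a polynomial-time function of a uniform string $\zeta$ of polynomial length, and let $\xi$ be inverse-polynomial. Then there is a randomised polynomial-time algorithm $I$ such that, for infinitely many $n$, the pairs $(\zeta,g_n(\zeta))$ and $(I(g_n(\zeta)),g_n(\zeta))$ are within total variation distance $\xi$.

Let $\zeta$ contain the coins for the seed, the training sample and the test example. Let $g_n(\zeta)$ be what the learner sees, and take $\xi=1/(5p(n))$. Let $P$ be the conditional law of the test label set given $g_n(\zeta)$. The smallest possible risk is attained by minimising the expected loss under $P$.

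Running $I$ and recomputing the test label set samples from a law $P'$ whose expected total variation distance from $P$ is at most $\xi$. Draw polynomially many sets from $P'$. By Hoeffding's inequality, with probability at least $1-\xi$ the empirical losses of all $2^V$ predictions are within $\xi$ of their expectations under $P'$.

The empirical loss can be minimised in polynomial time [20]. Indeed, for each fixed $|y|$ the empirical $F$-score is a sum of weights of the labels in $y$, so it is maximised by sorting. The resulting risk exceeds the optimum by at most $2\xi+2\xi+\xi=1/p(n)$. ■
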